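# Minimax Regret Beyond Strong Convexity: Every Random Tilt, Every Path Length, One Subgradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A consequence of Alexandrov's theorem is that a generic linear term gives an *offline* convex problem quadratic growth. In this work we determine what such a term is worth in *online* convex optimization. An adversary chooses arbitrary Lipschitz convex losses on a convex set in $\mathbb R^d$, and one random linear function, with an arbitrary law $\nu$, is added to all of them. For every $\nu$ we characterize the minimax static and dynamic regret, up to factors polynomial in $d$ and $\log T$.

The upper bound is attained by a deterministic variant of Online Gradient Descent that does not know $\nu$. It uses one subgradient, one projection and $O(d\log T)$ further operations per round. The lower bound holds even for i.i.d. losses with full information. For laws of dimension $d-1+s$ and comparators of path length $P$, the optimal rate is $T^{(1-s)/2}+T^{1/(2+s)}P^{(1+s)/(2+s)}$, which joins the convex rate ($s=0$) to the strongly convex rate ($s=1$). For every loss sequence, the tilts at which the static regret reaches $T^\beta$ have Hausdorff dimension at most $d-2\beta$, and this is sharp. The same algorithm extends Garber's logarithmic bound on polytopes to deterministic rank-one data.

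## 1 Introduction

Online Gradient Descent (OGD) [22] needs one subgradient and one projection per round. Its regret is $O(\sqrt T)$ on Lipschitz convex losses and $O(\log T)$ on strongly convex losses [9]. A similar gap appears when the comparator may travel a distance $P$. The optimal rate is then $\sqrt{T(1+P)}$ for convex losses [19], and roughly $T^{1/3}P^{2/3}$ for strongly convex ones [3].

Garber [8] showed that the fast static rate can survive without strong convexity, in particular on *semi-adversarial* data, which combine an arbitrary sequence with a random one. His argument uses Hoffman's bound [11]. It requires a polytope, losses that are strongly convex functions of a linear map, and expected curvature on a common subspace in every round.

Linear, hinge and absolute losses have no curvature, and independent noise in each round need not help: the usual $\sqrt T$ lower bound consists of such noise. However, that lower bound also needs an almost exact tie between distant decisions. An adversary who is slightly uncertain about a price or a bias may be unable to arrange one. This suggests the following question:

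> *How much regret can an adversary force when it controls everything except one linear term, and can a gradient method attain that rate?*

In this paper we answer the question for every distribution of the linear term, which we call the *tilt*. The answer is a geometric quantity that measures how well a convex function can concentrate its kinks near the distribution. Up to factors polynomial in $d$ and $\log T$, adversarial losses with subgradient feedback are no harder than i.i.d. losses with full information.

The main difficulty is that curvature of a *sum* of losses says little about a learner that moves. Each nonsmooth loss may be affine between the learner's current point and the comparator, even when the sum is strongly curved. We therefore apply the generic growth property to an optimization problem over whole *trajectories*, with a penalty on roughness. We design the learner so that it competes with every trajectory, and so that its negative regret pays for a fixed share of its own roughness. Its trajectory can then be substituted into the growth inequality.

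Several earlier works are close to ours. Abernethy et al. [1] related regret to the kinks of a value function, and our lower bound uses their i.i.d. mechanism. Zhu et al. [21] measured the difficulty of stochastic problems by their sensitivity to tilts. Generic quadratic growth is known offline [6], and offline smoothed complexity, in the sense of [17], is studied in [4]. Smoothed online learning [16] perturbs each round separately. Other fast rates without strong convexity assume stochastic data or special feasible sets [2, 12, 15].

The components of our algorithm also have precedents. These are restarts at the average [10], step-size doubling funded by past gains [18], a reduction for constraints [5], and dyadic representations of trajectories [13, 20]. To our knowledge, the characterization and the trajectory argument are new.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive constants that depend only on their subscripts, and $T\ge2$.

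### 2.1 Convex optimization preliminaries

Fix a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D>0$, and let $\Pi$ be the projection onto it. Fix $G>0$ and put $\Theta=\{\theta:\|\theta\|\le G/3\}$.

Let $\mathcal F$ be the class of convex functions $\varphi:\mathbb R^d\to\mathbb R$ whose subgradients all lie in $\mathcal K$. It is closed under translations of the argument. It contains every finite-valued supremum of affine functions with slopes in $\mathcal K$.

### 2.2 Online convex optimization preliminaries

In round $t$ the learner plays $x_t\in\mathcal K$, suffers $f_t(x_t)$, and receives some $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$. For $u\in\mathcal K^T$, put
$$R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{len}(u)=\sum_{t<T}\|u_{t+1}-u_t\|.$$
The comparator's movement can be limited by a budget $P$ or charged at a price $\lambda$:
$$\mathrm{regret}_T(P)=\max_{\mathrm{len}(u)\le P}R_T(u),\qquad \mathrm{regret}^\lambda_T=\max_u\big(R_T(u)-\lambda\,\mathrm{len}(u)\big).$$
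Static regret is the case $P=0$, or $\lambda=\infty$ with $\infty\cdot0=0$. Note that $\mathrm{regret}_T(P)\le\mathrm{regret}_T^\lambda+\lambda P$.

### 2.3 The tie modulus and an error bound

**Definition 1.** For $\varphi\in\mathcal F$ and a probability measure $\nu$ on $\Theta$, let
$$\omega_\varphi(\theta,\varepsilon)=\max_{\|v\|\le\varepsilon}\big[\varphi(\theta+v)+\varphi(\theta-v)-2\varphi(\theta)\big],\qquad \Omega_\nu(\varepsilon)=\sup_{\varphi\in\mathcal F}\mathbb E_{\theta\sim\nu}\,\omega_\varphi(\theta,\varepsilon).$$
We call $\Omega_\nu$ the *tie modulus* of $\nu$. For $s\in[0,1]$, we call $\nu$ *$s$-spread* with constant $A$ if every ball of radius $r$ has mass at most $A(r/G)^{d-1+s}$.

The following example will be used repeatedly. Choose a point $a$ and a unit vector $\hat v$ with $a,\ a+D\hat v\in\mathcal K$. For a compactly supported probability measure $\mu$ on $\mathbb R$, the function
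$$\varphi_\mu(\theta)=a\cdot\theta+D\int(\hat v\cdot\theta-y)_+\,d\mu(y)$$
belongs to $\mathcal F$, and
$$\omega_{\varphi_\mu}(\theta,\varepsilon)=D\int\big(\varepsilon-|\hat v\cdot\theta-y|\big)_+\,d\mu(y).\tag{1}$$

The next lemma is proved in Appendix A.

**Lemma 1.** Let $\varphi\in\mathcal F$ and let $\nu$ be a probability measure on $\Theta$.

1. If $\varepsilon\le G$, then $D\varepsilon^2/(4G)\le\Omega_\nu(\varepsilon)\le D\varepsilon$.
2. If $\Lambda\ge1$, then $\Omega_\nu(\Lambda\varepsilon)\le6d\Lambda^2\Omega_\nu(\varepsilon)$.
3. The average of $\omega_\varphi(\cdot,\varepsilon)$ over any ball of radius $r$ is at most $2d^{3/2}D\varepsilon^2/r$.
4. If $\|\theta-\theta'\|\le\varepsilon$, then $\omega_\varphi(\theta,\varepsilon)\le2\omega_\varphi(\theta',2\varepsilon)$.
5. If $\nu$ is $s$-spread with constant $A$ and $\varepsilon\le G$, then $\Omega_\nu(\varepsilon)\le C_dAGD(\varepsilon/G)^{1+s}$.

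The following inequality plays the role that Hoffman's bound plays in [8]. For $y\in\mathcal K^n$, write $\bar y$ for the average of its entries.

**Lemma 2 (from second differences to an error bound).** Let $H:\mathcal K^n\to\mathbb R$ be continuous and let $\varphi(\theta)=\max_y[\theta\cdot\bar y-H(y)]$. Fix $\theta$ and put $\mathrm{gap}(y)=\varphi(\theta)-\theta\cdot\bar y+H(y)$. Then $\varphi\in\mathcal F$, and for all $y,y'\in\mathcal K^n$,
$$\varepsilon\|\bar y-\bar y'\|\le\mathrm{gap}(y)+\mathrm{gap}(y')+\omega_\varphi(\theta,\varepsilon).$$

*Proof.* The slopes $\bar y$ lie in $\mathcal K$, so $\varphi\in\mathcal F$. By definition,
$$\varphi(\theta+v)\ge\varphi(\theta)-\mathrm{gap}(y)+v\cdot\bar y,\qquad \varphi(\theta-v)\ge\varphi(\theta)-\mathrm{gap}(y')-v\cdot\bar y'.$$
Add these inequalities and maximize over $\|v\|\le\varepsilon$. ∎

## 3 Informal Statement of Results and Examples

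### 3.1 Minimax regret without curvature

Suppose that $f_t(x)=h_t(x)-\theta\cdot x$, where the $h_t$ are arbitrary and $\theta\sim\nu$ is drawn once. We show that, up to factors polynomial in $d$ and $\log T$, the minimax value of $\mathbb E\,\mathrm{regret}^\lambda_T$ is
$$T\,\Omega_\nu\big(G/\sqrt\ell\big),\qquad \ell=\min\{T,\lambda^2/G^2\}.$$
For each $\lambda$, one algorithm attains this for all $\nu$. One may therefore read $\nu$ as the adversary's uncertainty. If the adversary has prior side information about $\theta$, the upper bound applies with the conditional law.

### 3.2 Examples of relevant settings and distributions

Tilts occur as unit prices in inventory problems, as the level in quantile tracking, and as budgets in Lagrangian duals. The rates below hide logarithms and the dependence on $d,G,D$.

**A small ball.** Let $\nu$ be uniform on a ball of fixed positive radius. By Lemma 1(3), the static regret is polylogarithmic, and a path budget $P$ adds $T^{1/3}P^{2/3}$. These are the strongly convex rates, now for arbitrary convex losses.

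**A sphere.** Let $\mathcal K$ be a ball centered at the origin, and let $\nu$ be uniform on $\{\|\theta\|=r\}$. The function $\frac D2(\|\theta\|-r)_+$ shows that $\Omega_\nu(\varepsilon)\ge D\varepsilon/2$. The minimax static regret remains $\sqrt T$.

**One dimension.** Here every $\varphi\in\mathcal F$ has a second derivative of mass at most $D$, so $\Omega_\nu(\varepsilon)=D\sup_y\mathbb E(\varepsilon-|\theta-y|)_+$. The minimax static regret is $\sqrt T$ times the largest mass that $\nu$ gives to an interval of length $G/\sqrt T$.

**Fractal laws.** The $s$-spread laws give all the intermediate exponents stated in the abstract.

### 3.3 Connection with Follow the Perturbed Leader

When $\nu$ has a smooth density, the tilt acts like the perturbation of Kalai and Vempala [14], with a size that grows linearly in time. Their stability argument then leads to logarithmic static regret for Follow the Leader, and we do not claim that observation.

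That method stores all past losses and minimizes their sum in each round. Its analysis compares shifted densities and uses a fixed comparator. Our results need only subgradients, cover singular laws and moving comparators, and come with matching lower bounds.

## 4 Optimal Regret Without Strong Convexity

**Assumption 1.** The losses are $f_t(x)=h_t(x)-\theta\cdot x$, where $\theta\in\Theta$ and each $h_t:\mathbb R^d\to\mathbb R$ is convex and $(2G/3)$-Lipschitz. The sequence $(h_t)$ may be random, but it is independent of $\theta$.

The algorithm works in epochs. Number the rounds of an epoch of length $n=2^k$ by $0,\dots,n-1$. For $0\le j\le k$, split them into $2^j$ consecutive *blocks* of equal length, said to have depth $j$. The blocks form a binary tree. Give the root the weight $a_I=1$, and every other block the weight $a_I=1/k$. The blocks that contain a given round have total weight $2$.

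> **Algorithm 1: Dyadic Online Gradient Descent**
>
> Input: $\mathcal K$, $G$, a cap $\kappa\in\{1,2,\dots,\infty\}$, and any $z_1\in\mathcal K$.
>
> For epoch $e=1,2,\dots$, set $k=k_e=\min\{e,\kappa\}$, $n=n_e=2^k$, $z=z_e$, $m=1$, and $S_I=0$ for all blocks $I$. For $i=0,\dots,n-1$:
>
> 1. If $V:=\sum_Ia_I\|S_I\|^2\ge64G^2n$, increase $m$ by one and reset every $S_I$ to $0$.
> 2. Put $\eta_m=2^mD/(64Gn)$ and $w_i=z-\eta_m\sum_{I\ni i}a_IS_I$. Play $x_i=\Pi(w_i)$.
> 3. Receive $g_i$. Put $q_i=g_i+G\frac{w_i-x_i}{\|w_i-x_i\|}$, or $q_i=g_i$ if $w_i=x_i$.
> 4. Add $q_i$ to $S_I$ for every block $I\ni i$.
>
> At the end of the epoch, set $z_{e+1}=\bar x$.

It suffices to store $z$, $m$, $V$, the running sum of the plays, and the $k+1$ current block sums. Memory and time per round are therefore $O(d\log T)$, apart from the projection.

**Theorem 1 (Master Theorem).** Under Assumption 1, there are functions $\varphi_e\in\mathcal F$, each determined by the losses $h_t$ of epoch $e$, with the following property. Let round $T$ lie in epoch $N$. For every $\theta\in\Theta$ and every $u\in\mathcal K^T$, Algorithm 1 satisfies
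$$R_T(u)\le\lambda_\kappa\,\mathrm{len}(u)+(85+2N)GD+\sum_{e<N}\frac{n_e}{k_e^2}\,\omega_{\varphi_e}(\theta,\varepsilon_e),$$
where $\lambda_\kappa=180\kappa^22^{\kappa/2}G$ and $\varepsilon_e=34560\,k_e^3G/\sqrt{n_e}$.

The proof needs a measure of roughness and a lemma about a single epoch. For a path $y=(y_0,\dots,y_{n-1})$ and a block $I$ with parent $I^+$, define
$$\Delta_Iy=y_{\min I}-y_{\min I^+},\qquad [y]^2=\sum_{I\ne\mathrm{root}}\|\Delta_Iy\|^2.$$
Only right children contribute. The map $[\cdot]$ is a seminorm that vanishes on constant paths, and projecting each entry onto $\mathcal K$ cannot increase it.

Telescoping gives $y_i-y_0=\sum_{I\ni i,\,I\ne\mathrm{root}}\Delta_Iy$. Average over $i$, and apply Cauchy–Schwarz with $\sum_{I\ne\mathrm{root}}(|I|/n)^2\le1$. This gives
$$\|\bar y-y_0\|\le[y].\tag{2}$$

**Lemma 3 (negative regret pays for roughness).** Consider the first $n'\ge1$ rounds of an epoch, with arbitrary vectors $g_i$ of norm at most $G$. Let $m$ be the counter in the last of these rounds, and put $B=10G\sqrt n$ and $\Gamma=2^mGD/4$. Then $m\le k+2$, and every $y\in\mathcal K^n$ satisfies
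$$\sum_{i<n'}g_i\cdot(x_i-y_i)\le GD-\Gamma+mB\big(\|z-\bar y\|+2\sqrt k\,[y]\big).\tag{3}$$
If $n'=n$, then also
$$B[x]\le32\sqrt k\,\Gamma.\tag{4}$$

*Proof.* For $y_i\in\mathcal K$ we have $(w_i-x_i)\cdot(x_i-y_i)\ge0$. Also, $g_i\cdot(w_i-x_i)+G\|w_i-x_i\|\ge0$. Hence
$$g_i\cdot(x_i-y_i)\le q_i\cdot(w_i-y_i),\qquad\|q_i\|\le2G.\tag{5}$$
Call the rounds with counter value $p$ *phase $p$*. One round increases $\sqrt V$ by at most $2\sqrt2G$. Since $n\ge2$, we always have $\sqrt V\le8G\sqrt n+2\sqrt2G\le B$.

*Comparison with $z$.* A round of phase $p$ changes $V$ by $2q_i\cdot\sum_{I\ni i}a_IS_I+2\|q_i\|^2$. Therefore
$$q_i\cdot(w_i-z)=\eta_p\|q_i\|^2-\tfrac12\eta_p(V_{\rm new}-V_{\rm old}).$$
The sum over the phase is at most $\eta_p(4G^2n-V_{\rm end}/2)$. For $p<m$ we have $V_{\rm end}\ge64G^2n$, so this is at most $-\frac7{16}2^pGD$. For $p=m$ it is at most $\frac1{16}2^mGD$. Thus
$$\sum_{i<n'}q_i\cdot(w_i-z)\le\big(\tfrac78-\tfrac38\,2^m\big)GD\le GD-\Gamma.\tag{6}$$
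By (5), the left side is at least $-GDn$. Hence $2^m\le(8n+7)/3\le4n$, that is, $m\le k+2$.

*Comparison with $y$.* In one phase, with $S_I$ denoting the final block sums of that phase,
$$\sum_iq_i\cdot(z-y_i)=S_{\rm root}\cdot(z-y_0)-\sum_{I\ne\mathrm{root}}S_I\cdot\Delta_Iy\le B\|z-y_0\|+\sqrt kB[y].$$
Sum over the $m$ phases. Together with (2), (5) and (6), this proves (3).

*Roughness of $x$.* Write $w_i=z-\sum_p\eta_p\zeta^p_i$. Here $\zeta_i^p$ is the sum $\sum_{I\ni i}a_IS_I$ used in step 2 when $i$ lies in phase $p$, and is zero otherwise. Cauchy–Schwarz gives $\|\zeta^p_i\|^2\le2B^2$.

Fix a phase $p$, with last round $i_1$. Let $I$ be a right child with sibling $I'$. There are three cases.

- If $\min I\le i_1$, then $\Delta_I\zeta^p=\big(\sum_{J\supseteq I^+}a_J\big)S_{I'}$, where $S_{I'}$ is the final sum in phase $p$. Indeed, between rounds $\min I^+$ and $\min I$ every block containing $I^+$ gains $S_{I'}$, and the smaller blocks contribute zero in both rounds. The coefficient is at most $2$.
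- If $\min I^+>i_1$, then $\Delta_I\zeta^p=0$.
- Otherwise $i_1\in I^+$, which happens for at most $k$ right children. In this case $\zeta^p_{\min I}=0$, so $\|\Delta_I\zeta^p\|^2\le2B^2$.

It follows that $[\zeta^p]^2\le4kB^2+2kB^2$. Consequently,
$$B[x]\le B[w]\le2\eta_m\sqrt{6k}\,B^2=\tfrac{200\sqrt6}{64}\sqrt k\,2^mGD\le32\sqrt k\,\Gamma.\qquad∎$$

*Proof of Theorem 1.* Extend $u$ past round $T$ as a constant. Fix an epoch $e<N$, drop its index, and write $u$ for the comparator's restriction to it. Define
$$\gamma=3kB,\qquad \mathrm{pen}(y)=2\sqrt k\,\gamma\,[y],\qquad L(y)=\sum_if_i(y_i),\qquad J=L+\mathrm{pen}.$$
Let $y^*$ minimize $J$ over $\mathcal K^n$, with value $J^*$. Let $\varphi_e$ be the function of Lemma 2 for
$$H(y)=\frac1n\Big(\sum_ih_i(y_i)+\mathrm{pen}(y)\Big).$$
This function depends on neither the tilt nor the plays. Moreover, $\mathrm{gap}(y)=(J(y)-J^*)/n$.

Set $\delta=1/(192k^2)$, so that $n\varepsilon=6\gamma/\delta$. Put
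$$X=L(x)-J^*,\qquad Y=J(u)-J^*\ge0,\qquad W=n\,\omega_{\varphi_e}(\theta,\varepsilon).$$
Apply (3) to $y^*$, using convexity and $m\le3k$. Then apply Lemma 2 to the pair $u,y^*$. This gives
$$X\le GD-\Gamma+\gamma\|z-\bar y^*\|\le GD-\Gamma+\gamma\|z-\bar u\|+\tfrac\delta6(Y+W).\tag{7}$$

By (4), $\mathrm{pen}(x)\le192k^2\Gamma=\Gamma/\delta$. We can therefore apply Lemma 2 to the learner's own path $x$ and to $u$:
$$6\gamma\|\bar x-\bar u\|\le\delta\big(X+\mathrm{pen}(x)+Y+W\big)\le\delta X+\Gamma+\delta(Y+W).\tag{8}$$
Since $L(x)-J(u)=X-Y$, inequalities (8) and (7) give
$$\begin{aligned}L(x)-J(u)+6\gamma\|\bar x-\bar u\|&\le(1+\delta)X-Y+\Gamma+\delta(Y+W)\\&\le2GD+2\gamma\|z-\bar u\|+2\delta W.\end{aligned}$$
In the second line we dropped the terms in $\Gamma$ and $Y$, whose total coefficients are negative.

Now restore the epoch index. We have $z_{e+1}=\bar x$ and $\gamma_{e+1}\le3\gamma_e$. The regret in epoch $e<N$ is thus at most
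$$2GD+\mathrm{pen}_e(u)+2\gamma_e\|z_e-\bar u_e\|-2\gamma_{e+1}\|z_{e+1}-\bar u_e\|+W_e/k_e^2.$$
By (3), the regret in epoch $N$ is at most $GD+\mathrm{pen}_N(u)+\gamma_N\|z_N-\bar u_N\|$. Summing and using the triangle inequality,
$$R_T(u)\le2NGD+2\gamma_1D+\sum_{e<N}\frac{W_e}{k_e^2}+\sum_{e\le N}\mathrm{pen}_e(u)+2\sum_{e<N}\gamma_{e+1}\|\bar u_{e+1}-\bar u_e\|.$$
Here $2\gamma_1\le85G$. The last two sums vanish for constant $u$, which settles the case $\kappa=\infty$.

For finite $\kappa$, let $P_e$ be the length of $u$ within epoch $e$. The increments $\Delta_Iu$ of one depth cover disjoint time intervals, so $[u]\le\sqrt{k_e}P_e$ in that epoch. Also, $\sum_e\|\bar u_{e+1}-\bar u_e\|\le2\,\mathrm{len}(u)$. The last two sums are therefore at most
$$(2\kappa+4)\cdot30\kappa2^{\kappa/2}G\,\mathrm{len}(u)\le\lambda_\kappa\mathrm{len}(u).\qquad∎$$

### 4.1 Applications

We prove the upper bounds here and the lower bounds in Section 5.

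**Arbitrary tilt distributions.** Given $\lambda$, let $\kappa(\lambda)$ be the largest $\kappa$ with $\lambda_\kappa\le\lambda$. Set it to $1$ if there is none, and put $\kappa(\infty)=\infty$.

**Theorem 2.** Let $\nu$ be any probability measure on $\Theta$, let $\theta\sim\nu$, and let $\lambda\in[G,\infty]$. Put $\ell=\min\{T,\lambda^2/G^2\}$ and $\rho=T\,\Omega_\nu(G/\sqrt\ell)$.

(a) Under Assumption 1, Algorithm 1 with cap $\kappa(\lambda)$ satisfies
$$\mathbb E\,\mathrm{regret}^\lambda_T\le Cd\,\rho\log^8T.$$
For static regret, the exponent $8$ can be replaced by $5$.

(b) There is an i.i.d. sequence $(h_t)$ satisfying Assumption 1 on which every learner has
$$\mathbb E\,\mathrm{regret}^\lambda_T\ge c\rho/d^3.$$
The learner may be randomized, know $\theta$ and the law of $h_t$, and observe all past losses in full.

*Proof of (a).* Write $\Omega=\Omega_\nu(G/\sqrt\ell)$. Lemma 1(1) gives $GD\le4\ell\Omega$. If $\lambda<\lambda_1$, then $\ell=O(1)$, and the trivial bound $GDT$ suffices.

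Otherwise, every epoch $e<N$ has $n_e\le\ell$. Lemma 1(2), with $\Lambda=\varepsilon_e\sqrt\ell/G$, gives
$$\mathbb E\,\frac{n_e}{k_e^2}\,\omega_{\varphi_e}(\theta,\varepsilon_e)\le\frac{n_e}{k_e^2}\,\Omega_\nu(\varepsilon_e)\le Cd\,k_e^4\,\ell\Omega.$$
The first inequality uses the independence of $\varphi_e$ and $\theta$. By Theorem 1, the expected regret is at most $CdN\ell\Omega\log^4T$.

Finally, $N\le1+\log_2T+T2^{-\kappa}$. If $2^\kappa>T$, then $N=O(\log T)$. If $2^\kappa\le T$, then $\lambda<\lambda_{\kappa+1}$ implies $2^\kappa\ge c\ell/\log^4T$, so $N=O((T/\ell)\log^4T)$. ∎

**Spread distributions and path budgets.** For $0\le P\le DT$, put
$$\rho_s(T,P)=GD\Big(T^{\frac{1-s}2}+T^{\frac1{2+s}}(P/D)^{\frac{1+s}{2+s}}\Big).$$

**Corollary 1.** Let $s\in[0,1]$.

(a) Suppose that Assumption 1 holds and that $\nu$ is $s$-spread with constant $A$. With a cap chosen from $s,T,P$, Algorithm 1 satisfies $\mathbb E\,\mathrm{regret}_T(P)\le C_dA\,\rho_s(T,P)\log^8T$.

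(b) There are an i.i.d. sequence $(h_t)$ and a set $\Theta_s\subset\Theta$ such that every learner has $\mathbb E\,\mathrm{regret}_T(P)\ge c_{d,s}\,\rho_s(T,P)$ for all $\theta\in\Theta_s$ and all $T,P$. The set $\Theta_s$ has Hausdorff dimension $d-1+s$ and carries an $s$-spread law.

*Proof of (a).* Take $\lambda=G(DT/P)^{1/(2+s)}$. Combine Theorem 2(a), Lemma 1(5), and $\mathrm{regret}_T(P)\le\mathrm{regret}^\lambda_T+\lambda P$. Note that $A\ge1$, since $\nu(\Theta)=1$. ∎

**The set of hard tilts.** Fix an infinite sequence $(h_t)$, possibly random. Let $r_T(\theta)$ be the expected static regret at tilt $\theta$, and define
$$\mathcal E_\beta=\Big\{\theta\in\Theta:\limsup_{T\to\infty}T^{-\beta}r_T(\theta)>0\Big\}.$$

**Theorem 3.** Under Assumption 1, Algorithm 1 with $\kappa=\infty$ satisfies $\dim_H\mathcal E_\beta\le d-2\beta$ for every $\beta\in(0,1/2]$. For each such $\beta$, there is an i.i.d. sequence on which every learner has $\dim_H\mathcal E_\beta\ge d-2\beta$.

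*Proof.* The second statement is Corollary 1(b) with $s=1-2\beta$ and $P=0$.

For the first, fix $\beta'\in(0,\beta)$ and let
$$A_k=\big\{\theta\in\Theta:2^k\,\mathbb E\,\omega_{\varphi_k}(\theta,\varepsilon_k)\ge2^{\beta'k}\big\}.$$
If $\theta$ lies in only finitely many $A_k$, Theorem 1 gives $r_T(\theta)\le O(T^{\beta'})$. Hence $\mathcal E_\beta\subset\limsup_kA_k$.

Take $k$ large enough that $\varepsilon_k\le G$. Choose a maximal $2\varepsilon_k$-separated subset of $A_k$, and let $N_k$ be its size. The open balls of radius $\varepsilon_k$ around its points are disjoint. On each of them, Lemma 1(4) gives $2^k\mathbb E\,\omega_{\varphi_k}(\cdot,2\varepsilon_k)\ge2^{\beta'k-1}$.

Apply Lemma 1(3) to the ball of radius $2G$ about the origin. It gives
$$N_k\,\varepsilon_k^d\,2^{\beta'k}=O(2^k\varepsilon_k^2)=O(k^6),$$
so $N_k=O\big(k^62^{k(d-2\beta')/2}\big)$. The set $A_k$ is covered by $N_k$ balls of radius $2\varepsilon_k$, and $\sum_kN_k\varepsilon_k^{b}<\infty$ for every $b>d-2\beta'$. Thus $\dim_H\mathcal E_\beta\le d-2\beta'$. Let $\beta'\uparrow\beta$. ∎

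**Hoffman data, without a tilt.** Following [8], call a matrix $M$ *$\sigma$-Hoffman* if
$$\mathrm{dist}\big(x,\{y\in\mathcal K:My=Mu\}\big)^2\le\|M(x-u)\|^2/\sigma\qquad\text{for all }x,u\in\mathcal K.$$
When $\mathcal K$ is a polytope, some $\sigma>0$ always works [11].

**Theorem 4.** Let $M$ be $\sigma$-Hoffman. Let $f_t(x)=\phi_t(C_tx)$, where $\phi_t$ is differentiable and $\alpha$-strongly convex on $C_t\mathcal K$, $\ker M\subset\ker C_t$, and $\|\nabla f_t\|\le G$ on $\mathcal K$. Assume one of the following.

(i) $\mathbb E[C_t^\top C_t\mid\text{past}]\succeq M^\top M$ for all $t$. In this case put $k_0=1$.

(ii) $\|C_t\|\le L$ for all $t$. Moreover, every epoch $k\ge k_0$ has a depth $j\le k$ with $2^j\ge2^{19}k^3L^2/\sigma$ such that $\sum_{t\in I}C_t^\top C_t\succeq|I|M^\top M$ for all of its blocks $I$ of depth $j$.

Then, for every fixed point $u\in\mathcal K$, Algorithm 1 with $\kappa=\infty$ satisfies
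$$\mathbb E R_T(u)\le C\Big(GD+\frac{G^2}{\alpha\sigma}\log^2\Big(2+\frac G{\alpha\sigma D}\Big)\Big)\log T+CGD\,k_02^{k_0/2}.$$
In case (ii), the bound holds for every realization.

The proof is in Appendix B. Case (i) contains the setting of [8] when gradients are bounded, and it needs no knowledge of the Hoffman constant.

For deterministic data, [8] requires all the $C_t$ to have the same row space. Case (ii) asks for this only after averaging over windows of length up to order $\sigma t/(L^2\log^3t)$. It therefore covers rank-one data in arbitrary order within each window.

## 5 Lower Bounds

**Lemma 4.** For each $\varphi\in\mathcal F$, there is an i.i.d. sequence $(h_t)$ satisfying Assumption 1 with the following property. Let $\theta\in\Theta$, let $n\le T$ be a positive integer, and put $\varepsilon=G/(9\sqrt{dn})$. There is a random comparator $u$ such that every learner satisfies
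$$\mathbb E\Big[R_T(u)-\frac{n\varepsilon}2\,\mathrm{len}(u)\Big]\ge\frac T{96}\,\omega_\varphi(\theta,\varepsilon).$$
Moreover, $\mathrm{len}(u)\le2(T/n)\|u^1-u^0\|$, where $u^0,u^1$ are subgradients of $\varphi$ at points within distance $\varepsilon$ of $\theta$. If $n=T$, then $u$ is constant.

*Proof.* Let $F(x)=\max_{b\in\Theta}[b\cdot x-\varphi(b)]$, which is convex and $(G/3)$-Lipschitz. Set $h_t(x)=F(x)-\xi_t\cdot x$, where the $\xi_t$ are independent and uniform on $\{\pm G/(3\sqrt d)\}^d$.

We have $F(x)-\theta\cdot x\ge-\varphi(\theta)$ for all $x$, with equality at any $u^0\in\partial\varphi(\theta)$. Since $x_t$ is independent of $\xi_t$, the expected regret against $u^0$ is nonnegative.

Write $\omega=\omega_\varphi(\theta,\varepsilon)$ and let $v$ attain it. Replacing $v$ by $-v$ if necessary,
$$\varphi(\theta+v)-\varphi(\theta)-v\cdot u^0\ge\omega/2.$$
Choose $u^1\in\partial\varphi(\theta+v)$ and put $r=\|u^1-u^0\|$. The subgradient inequality gives $F(u^1)\le(\theta+v)\cdot u^1-\varphi(\theta+v)$. Therefore
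$$\big(F(u^1)-\theta\cdot u^1\big)-\big(F(u^0)-\theta\cdot u^0\big)\le\varepsilon r-\omega/2.\tag{9}$$

Take $\lfloor T/n\rfloor\ge T/(2n)$ disjoint intervals of $n$ rounds. On each interval, $Z=(u^1-u^0)\cdot\sum_t\xi_t$ is a weighted Rademacher sum with variance $\tau^2=r^2G^2n/(9d)$ and fourth moment at most $3\tau^4$. By symmetry and the Paley–Zygmund inequality, $Z\ge\tau/\sqrt2\ge2n\varepsilon r$ with probability at least $1/24$.

Let $u$ equal $u^1$ on the intervals where this event occurs, and $u^0$ elsewhere. By (9), each such interval lowers the comparator's loss by at least $n\varepsilon r+n\omega/2$. It adds at most $2r$ to the length, at a charge of at most $n\varepsilon r$. The expected net gain is at least $\frac T{2n}\cdot\frac1{24}\cdot\frac{n\omega}2$. ∎

*Proof of Theorem 2(b).* Take $n=\min\{T,\lceil324d\lambda^2/G^2\rceil\}$. Then either $u$ is constant or $\lambda\le n\varepsilon/2$. Choose $\varphi$ attaining at least half of $\Omega_\nu(\varepsilon)$. Lemma 4 gives $\mathbb E\,\mathrm{regret}_T^\lambda\ge T\Omega_\nu(\varepsilon)/192$.

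Since $n\le325d\ell$, we have $G/\sqrt\ell\le163d\,\varepsilon$. Lemma 1(2) then gives $\Omega_\nu(G/\sqrt\ell)\le Cd^3\Omega_\nu(\varepsilon)$. ∎

*Proof of Corollary 1(b).* Choose a compact set $\mathcal C\subset[0,G/6]$ and a probability measure $\mu$ on it such that
$$c_s(r/G)^s\le\mu([y-r,y+r])\le C_s(r/G)^s\qquad(y\in\mathcal C,\ 0<r\le G).$$
Use a point for $s=0$, an interval for $s=1$, and otherwise the two-piece self-similar Cantor set with ratio $2^{-1/s}$.

The set $\Theta_s=\{\theta\in\Theta:\hat v\cdot\theta\in\mathcal C\}$ has dimension $d-1+s$ [7]. It carries the product of $\mu$ with the uniform law on a ball of radius $G/6$ in $\hat v^\perp$, and this product is $s$-spread.

Apply Lemma 4 to $\varphi_\mu$ and $\theta\in\Theta_s$. By (1), the expected regret against $u$ is at least $c_{d,s}GDTn^{-(1+s)/2}$. The upper bound on $\mu$ gives $\|u^1-u^0\|\le C_sDn^{-s/2}$, so $\mathrm{len}(u)\le2C_sDTn^{-1-s/2}$. The choice
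$$n=\min\big\{T,\ \lceil(2C_sDT/P)^{2/(2+s)}\rceil\big\}$$
respects the budget $P$ and yields both terms of $\rho_s$. ∎

Our upper and lower bounds differ by powers of $d$ and $\log T$, which we have not optimized. For moving comparators, the algorithm must be given the price $\lambda$. We leave open whether one algorithm can be optimal for all prices at once.

## Appendix A: Proof of Lemma 1

Write $\psi_\theta(v)=\varphi(\theta+v)+\varphi(\theta-v)-2\varphi(\theta)$. This function of $v$ is convex, even and nonnegative.

Let $\xi$ be a standard Gaussian vector, let $b$ be a unit vector, and put $\tau=\sqrt{\pi/2}\,\varepsilon$. Conditioning on $b\cdot\xi$ and applying Jensen's inequality twice gives
$$\mathbb E\psi_\theta(\tau\xi)\ge\mathbb E\psi_\theta(\tau|b\cdot\xi|\,b)\ge\psi_\theta(\varepsilon b).$$
The maximum of $\psi_\theta$ over a ball is attained on the boundary, so
$$\omega_\varphi(\theta,\varepsilon)\le\mathbb E_\xi\,\psi_\theta\big(\sqrt{\pi/2}\,\varepsilon\xi\big).\tag{10}$$

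**(1)** For $u_\pm\in\partial\varphi(\theta\pm v)$, we have $\psi_\theta(v)\le v\cdot(u_+-u_-)\le D\|v\|$. For the lower bound, use identity (1) with $\mu$ uniform on $[-2G,2G]$.

**(2)** For every positive integer $n$,
$$\psi_\theta(v)=\sum_{|j|<n}(n-|j|)\,\psi_{\theta+jv/n}(v/n).$$
The weights sum to $n^2$, and translates of $\varphi$ belong to $\mathcal F$. Hence $\mathbb E_\theta\psi_\theta(v)\le\lceil\|v\|/\varepsilon\rceil^2\,\Omega_\nu(\varepsilon)$ for each fixed $v$. By (10),
$$\Omega_\nu(\Lambda\varepsilon)\le\big(1+\Lambda\sqrt{\pi d/2}\big)^2\,\Omega_\nu(\varepsilon)\le6d\Lambda^2\Omega_\nu(\varepsilon).$$

**(3)** On any line parallel to $v$, the second derivative of $\varphi$ is a measure of mass at most $D$. On that line, $\theta\mapsto\psi_\theta(v)$ is the convolution of this measure with $(\|v\|-|\cdot|)_+$. Its integral along the line is therefore at most $D\|v\|^2$.

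The $(d-1)$-dimensional volume of the projection of a ball of radius $r$ is at most $\sqrt d/r$ times the volume of the ball. So the average of $\psi_\theta(v)$ over the ball is at most $\sqrt dD\|v\|^2/r$. Now apply (10).

**(4)** Subtracting an affine function does not change second differences. We may therefore assume that $\varphi\ge0$ and $\varphi(\theta')=0$. Then $\varphi\le\omega_\varphi(\theta',2\varepsilon)$ on the ball of radius $2\varepsilon$ about $\theta'$. This ball contains $\theta\pm v$ whenever $\|v\|\le\varepsilon$, which proves the claim.

**(5)** Average part 4 over $\theta'$ in the ball of radius $\varepsilon$ about $\theta$, and integrate in $\theta\sim\nu$. All the points $\theta'$ lie in the ball of radius $2G$ about the origin. Fubini's theorem and part 3 give
$$\mathbb E_\theta\,\omega_\varphi(\theta,\varepsilon)\le2A\Big(\frac\varepsilon G\Big)^{d-1+s}\Big(\frac{2G}\varepsilon\Big)^d\,\frac{4d^{3/2}D\varepsilon^2}G=C_dAGD\Big(\frac\varepsilon G\Big)^{1+s}.\qquad∎$$

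## Appendix B: Proof of Theorem 4

Let $\mathcal X=\{x\in\mathcal K:Mx=Mu\}$. Every $f_t$ is constant on $\mathcal X$. As in [8], we may therefore move the comparator within $\mathcal X$.

In epoch $k$, let $u^k$ be the projection of $z_k$ onto $\mathcal X$. Put
$$r_k=\|z_k-u^k\|,\qquad Q_k=\sum_t\|C_t(x_t-u^k)\|^2,$$
where the sum runs over the epoch's rounds up to $T$. Let $m_k,B_k,\Gamma_k$ be as in Lemma 3. By strong convexity and (3), the regret in the epoch is at most
$$GD-\Gamma_k+m_kB_kr_k-\tfrac\alpha2Q_k.\tag{11}$$
The terms $m_kB_kr_k$ with $k\le k_0$ sum to $O(GDk_02^{k_0/2})$.

For $k_0\le k<N$, we claim that
$$\mathbb E\big[m_{k+1}B_{k+1}r_{k+1}\big]\le\mathbb E\Big[\frac{100m_{k+1}^2G^2}{\alpha\sigma}+\frac\alpha2Q_k+\frac{\Gamma_k}2\Big].\tag{12}$$
Write $n=2^k$. Since $B_{k+1}^2=200G^2n$, every $r\ge0$ satisfies
$$m_{k+1}B_{k+1}r\le\frac{100m_{k+1}^2G^2}{\alpha\sigma}+\frac{\alpha\sigma n}2r^2.\tag{13}$$

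*Case (i).* Both $x_t$ and $u^k$ are determined by the past. The Hoffman property and convexity of the squared distance give
$$\mathbb EQ_k\ge\sigma\sum_t\mathbb E\,\mathrm{dist}(x_t,\mathcal X)^2\ge\sigma n\,\mathbb Er_{k+1}^2.$$
So (12) follows from (13) with $r=r_{k+1}$.

*Case (ii).* Let $x'_t$ be the first play in the depth-$j$ block containing $t$, and put $U^2=\sum_t\|x_t-x_t'\|^2$. The vector $x_t-x_t'$ is the sum of $\Delta_Ix$ over the blocks $I\ni t$ of depth greater than $j$. Minkowski's inequality and Cauchy–Schwarz give
$$U\le\sum_{l>j}\Big(n2^{-l}\sum_{I\text{ of depth }l}\|\Delta_Ix\|^2\Big)^{1/2}\le\sqrt{n2^{-j}}\,[x].$$
The block condition implies $\|M\|\le L$. Since $x'$ is constant on each block of depth $j$,
$$\sqrt{\sigma n}\,r_{k+1}\le\Big(\sum_t\|M(x_t-u^k)\|^2\Big)^{1/2}\le\Big(\sum_t\|C_t(x'_t-u^k)\|^2\Big)^{1/2}+LU\le\sqrt{Q_k}+2LU.$$
Apply (13) with $r=\sqrt{Q_k/(\sigma n)}$. By (4) and $m_{k+1}\le4k$, the remaining term is at most
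$$4k\sqrt2B_k\cdot\frac{2L[x]}{\sqrt{\sigma2^j}}\le\frac{256\sqrt2\,k^{3/2}L}{\sqrt{\sigma2^j}}\,\Gamma_k\le\frac{\Gamma_k}2.$$
This proves (12) in case (ii), even without the expectations.

Now sum (11) over the epochs and substitute (12). Apart from the initial terms, each of the $O(\log T)$ epochs contributes at most
$$GD+\max_{m\ge1}\Big(\frac{100m^2G^2}{\alpha\sigma}-\frac{2^mGD}8\Big).$$
The expression inside the maximum is positive only when $m=O\big(\log(2+G/(\alpha\sigma D))\big)$. This gives the stated bound. ∎
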